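# Polynomial-Time Bayesian Inference for Probabilistic Truth Discovery under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic truth discovery, each of $n$ sources reports an unknown vector in $\mathbb R^d$ with isotropic Gaussian noise of unknown variance. Li, Xu and Ye gave an approximation scheme for the most likely truth. We study the full Bayesian problem: sample the truth and the variances from their posterior, which is generally multimodal, and compute the evidence. We show that, on the region that matters, the negative log-likelihood is nearly the minimum of polynomially many convex functions. This gives algorithms for both tasks under every prior that has bounded support and is jointly log-concave in the truth and the log-variances. In the real-arithmetic oracle model, they run in time polynomial in $n$, $d$, the logarithms of the numerical ranges, and the logarithm of the inverse evidence. For a flat prior on the truth and a fixed inverse-gamma prior on the variances, the time is polynomial on all data with at least two sources. Log-concavity cannot simply be dropped: with a two-point prior on the variances, both tasks are intractable unless NP = RP. Our polynomials have large degree.

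**Keywords:** truth discovery, Bayesian inference, multimodal sampling, geometric optimization, high dimension

## 1 Introduction

When sources report conflicting values for the same objects, one must decide both what is true and whom to trust. Truth discovery is the task of answering these two questions together. In the standard model for numerical data, the truth is a vector $x\in\mathbb R^d$, and source $i$ reports $x$ plus Gaussian noise of unknown variance $\sigma_i^2$.

A single estimate of $x$ is often not enough. If the sources split into camps, there are competing explanations, and a user wants to know the probability of each. In high dimension this cannot be read from the heights of the likelihood peaks, whose volumes may differ exponentially. Error bars, comparisons between sources and the choice of hyper-parameters all call for integration. Earlier work falls into two groups.

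**Optimization.** For the weight-based model, Ding, Gao and Xu [6] gave a $(1+\epsilon)$-approximation, later accelerated in [11]. For the probabilistic model, Li, Xu and Ye [15] extended the core-set method of [2] to a wide class of non-convex costs. They approximate a shifted negative log-likelihood within a factor $1+\epsilon$ in time $O(2^{(1/\epsilon)^{O(1)}}d+n^2d)$. These algorithms return one point and do not measure posterior mass.

**Posterior Inference.** Bayesian truth discovery is carried out by EM [24] or Gibbs sampling [25], without worst-case guarantees. Under the conjugate prior, the posterior of the truth is a product of Student densities, known as a *poly-t* density [5,7,19]. The classical methods reduce its normalizing constant to an integral of dimension $n-1$, so quadrature is exponential in $\min(n,d)$. Polynomial-time algorithms exist for log-concave targets [1,16], and recent heavy-tail mixing bounds cover a single Student density [17]. The Cauchy likelihood has a hidden convexity when all observations share one unknown scale [13,20]. None of these results covers the posterior above, for which, to our knowledge, no polynomial-time algorithm was known.

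### 1.1 Our Results

Put $e^{v_i}=1/(2\sigma_i^2)$ and let $p_i$ be the report of source $i$. Up to an affine term, the negative log-likelihood is

$$J(x,v)=\sum_{i=1}^n e^{v_i}\|x-p_i\|^2. \tag{1}$$

This function is convex in $x$ and in $v$ separately, but not jointly. Our structural result, Theorem 3, says that on a polynomial sublevel set with $v$ bounded, $J$ is within an additive constant of the minimum of polynomially many explicit convex functions. Their number does not depend on $d$.

Since this is a pointwise statement about the likelihood, it combines with any well-bounded log-concave prior on $(x,v)$. We obtain a sampler with polylogarithmic dependence on the error and a fully polynomial randomized approximation scheme for the evidence (Theorem 1). Besides the input size, the running time depends polynomially on the logarithm of the inverse evidence.

The method also handles isotropic poly-t integrals and volumes of compact hyperbolic simplices in unbounded dimension (Corollaries 1 and 2). As a by-product, it approximates the maximum likelihood itself, rather than its logarithm, in the model of [15] (Corollary 3). We do not treat the other cost functions of [15]. Finally, inference becomes NP-hard if each source is simply one of two known types (Theorem 2).

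### 1.2 Our Techniques

The Hessian of a logarithmic potential has at most one negative eigenvalue [3], and a Schur complement computation shows the same for $J$. A few *fixed* directions of negative curvature can be removed by a grid, as in indefinite quadratic programming [22] and low-rank Ising models [14]. Our difficulty is that the bad direction rotates with both $x$ and $v$, over exponentially many possibilities.

To remove the dependence on $x$, we guess the nearest report and the distance to it. On the resulting sphere, all squared distances are affine in $x$. Filling in the sphere to a ball contributes positive curvature proportional to the total precision $\sum_i e^{v_i}$.

To remove the dependence on $v$, we use Maurey's sampling argument [18]. A constant number of reports account for all the negative curvature that the ball cannot absorb. This needs a lower bound on the total precision, which is not a convex constraint. We replace the constraint by a hinge penalty, and show that $J$ has enough convexity in $v$ to pay for it.

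The pieces are then combined by the union-sampling idea of Karp and Luby [12]. Decompositions of measures into simpler ones have been used in other settings, notably by Eldan [9].

## 2 Problem Formulation and Main Results

### 2.1 Bayesian Truth Discovery

As in [15], the reports are independent given the parameters, and $p_i\sim\mathcal N(x,\sigma_i^2I_d)$. In the coordinates $(x,v)$, the likelihood is

$$\mathcal L(x,v)=\pi^{-nd/2}\exp\Big(\frac d2\sum_i v_i-J(x,v)\Big).$$

The *evidence* $Z$ is the expectation of $\mathcal L$ under the prior. The *posterior* is the prior multiplied by $\mathcal L/Z$.

**Definition 1.** Let $b\ge1$. An *instance of size $b$* consists of points $p_1,\dots,p_n$ of norm at most $e^b$, a convex body $K\subset\mathbb R^{d+n}$, and a continuous convex function $h$ on $K$, such that:

1. $K$ contains a ball of radius $e^{-b}$;
2. $\|x\|\le e^b$ and $\|v\|_\infty\le b$ on $K$;
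3. $\max_Kh-\min_Kh\le e^b$.

We are given a separation oracle for $K$ and a value oracle for $h$.

Thus $b$ plays the role of a bit length. As is usual for log-concave sampling, we count oracle calls and real arithmetic operations, including elementary functions.

The prior has density proportional to $e^{-h}$ on $K$. Note that $v_i$ is affine in $\ln\sigma_i$. The inverse-gamma, log-normal, log-uniform, half-normal and half-Cauchy priors are all log-concave in $\ln\sigma_i$, so their truncations qualify. So do correlated log-normal reliabilities, order constraints $\sigma_i\le\sigma_j$, the variance floor of [15], and Gaussian priors or convex constraints on the truth.

**Interpretation of the Parameter $t$.** Our running time depends on a number $t$ with $Z\ge e^{-t}$. It is large only when the prior all but rules out the data. Suppose the prior gives probability at least $e^{-a}$ to the event that $\sigma_i\ge\|x-p_i\|$ for all $i$. On this event $J\le n/2$, so we may take $t=a+O(ndb)$.

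For example, take independent inverse-gamma, log-normal, log-uniform or half-Cauchy priors with fixed hyper-parameters. If the range of each $\sigma_i$ extends to twice the largest possible distance $\|x-p_i\|$, then $t$ is polynomial on all data.

Our main results follow. Throughout, $0<\epsilon<1/2$.

**Theorem 1.** *Consider an instance of size $b$ with prior proportional to $e^{-h}$ on $K$. Given $t\ge1$ with $Z\ge e^{-t}$, a randomized algorithm can*

*(a) sample $(x,v)$ within total variation distance $\epsilon$ of the posterior, in time $\mathrm{poly}(n,d,b,t,\log(1/\epsilon))$;*

*(b) estimate $Z$ within a factor $1\pm\epsilon$ with probability at least $3/4$, in time $\mathrm{poly}(n,d,b,t,1/\epsilon)$.*

**Theorem 2.** *Let the precisions $\sigma_i^{-2}$ be independent and uniform on $\{1,2\}$, and let the truth be uniform on a given ball. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time Turing machine samples the posterior within total variation distance $1/4$, or estimates $Z$ within a factor $2$ with probability $3/4$. This holds even when the data and $\ln(1/Z)$ are polynomially bounded.*

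The next result needs neither bounded support nor an assumption on the evidence.

**Corollary 1.** *Let $b\ge1$, $\|p_i\|\le e^b$, $\beta_i\in[e^{-b},e^b]$, $\nu_i\ge1/2$ and $\nu=\sum_i\nu_i\ge(d+1)/2$. The density on $\mathbb R^d$ proportional to*

$$\prod_{i=1}^n\big(\beta_i+\|x-p_i\|^2\big)^{-\nu_i} \tag{2}$$

*can be sampled within total variation distance $\epsilon$ in time $\mathrm{poly}(n,d,b,\nu,\log(1/\epsilon))$. Its integral can be estimated within a factor $1\pm\epsilon$, with probability $3/4$, in time $\mathrm{poly}(n,d,b,\nu,1/\epsilon)$.*

A flat prior on $x$ and inverse-gamma$(\alpha,\beta)$ priors on the $\sigma_i^2$ give (2) with $\nu_i=\alpha+d/2$ and $\beta_i=2\beta$. The condition on $\nu$ then holds whenever $n\ge2$.

**Corollary 2.** *Consider a simplex in the half-space model of hyperbolic $(n-1)$-space, with vertices $(p_i,y_i)$ for $i\in[n]$, where $\|p_i\|\le e^b$ and $y_i\in[e^{-b},e^b]$. Its volume can be estimated within a factor $1\pm\epsilon$, with probability $3/4$, in time $\mathrm{poly}(n,b,1/\epsilon)$.*

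**Corollary 3.** *Let $\|p_i\|\le e^b$ and $\sigma_0\in[e^{-b},e^b]$. Let $Q^*$ be the maximum likelihood subject to $\sigma_i\ge\sigma_0$ for all $i$. A feasible solution with likelihood at least $e^{-\epsilon}Q^*$ can be found, with probability $3/4$, in time $\mathrm{poly}(n,d,b,1/\epsilon)$.*

## 3 Solution for the General Integration Problem

### 3.1 General description of the algorithm

Let $F=\mathbf 1_Ke^{-h-J}$ and $D=n+d$. We sample from the density proportional to $F$ as follows.

1. Cover $K\cap\{J\le\Lambda\}$ by convex cells $C_\theta$. Each cell carries a convex function $U_\theta\ge J$, and every covered point has a cell in which $U_\theta\le J+1$.
2. Discard the cells that meet $K$ in negligible volume.
3. Draw a point from the density proportional to $G=\sum_\theta\mathbf 1_{K\cap C_\theta}e^{-h-U_\theta}$, summed over the remaining cells.
4. Accept it with probability $\min\{1,F/(eG)\}$. Otherwise return to Step 3.

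We use two standard tools. Call $(K',f)$ a *$B$-bounded pair*, for $B\ge1$, if the following hold:

- $K'\subset\mathbb R^D$ is a convex body with a separation oracle;
- $K'$ contains a known ball of radius $e^{-B}$ and lies in the ball of radius $e^B$ about the origin;
- $f$ is continuous and convex on $K'$, has a value oracle, and satisfies $\max f-\min f\le e^B$.

**Fact 1** (ellipsoid method [10]). *Suppose we are given $\upsilon\in(0,1)$ and a separation oracle for a closed convex subset of the ball of radius $e^B$ about the origin. In time $\mathrm{poly}(D,B,\log(1/\upsilon))$, one can either certify that its volume is at most $\upsilon$, or find a ball inside it of radius $\exp(-\mathrm{poly}(D,B,\log(1/\upsilon)))$.*

**Fact 2** ([10,16]). *For a $B$-bounded pair, one can compute $\min f$ within additive error $1/2$, and sample the density proportional to $\mathbf 1_{K'}e^{-f}$ within total variation distance $\delta$, in time $\mathrm{poly}(D,B,\log(1/\delta))$.*

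### 3.2 The choice of the convex pieces

Fix $b,\Lambda\ge1$ and $0<\eta\le1$, and let $m=4096$. Write

$$s_i(x)=\|x-p_i\|^2,\qquad T(v)=\sum_ie^{v_i}.$$

A piece is indexed by a tuple $\theta=(j,S,z,i_1,\dots,i_m,c_1,\dots,c_m)$, where:

- $j,i_1,\dots,i_m\in[n]$;
- $S=2^kne^{-b}\le ne^b$ for an integer $k\ge0$;
- $z\le(\Lambda+1)/S$ is a positive multiple of $\eta/(3S)$;
- each $c_k$ is a multiple of $\frac18\sqrt{\eta/S}$ with $|c_k|\le\sqrt{\Lambda/S}$.

These guess the nearest report, the total precision, the squared distance to that report, a sample of reports, and the coordinates of $x$ along the sample.

Let $q_i=p_i-p_j$. Let $a_i=q_i/\|q_i\|$, with $a_i=0$ if $q_i=0$. Define

$$M(v)=\sum_ie^{v_i}a_ia_i^{\top},\qquad A=\frac1m\sum_{k=1}^ma_{i_k}a_{i_k}^{\top},\qquad \Delta(x)=z-s_j(x).$$

The cell $C_\theta$ consists of the points $(x,v)$ satisfying

$$s_i(x)\ge s_j(x)\ \text{ for all } i,\qquad \Delta(x)\ge0,\qquad M(v)\preceq2SA+\frac S{32}I. \tag{3}$$

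Its function is

$$U_\theta=J+\Big(T-\frac S2\Big)\Delta+\frac z2\max\{S-T,0\}+\Pi, \tag{4}$$

where

$$\Pi(x)=\frac{32S}m\sum_{k=1}^m\big(\langle a_{i_k},x-p_j\rangle-c_k\big)^2.$$

**Lemma 1.** *The set $C_\theta$ is closed and convex and has a polynomial-time separation oracle. The function $U_\theta$ is convex on $C_\theta$.*

*Proof.* The first constraints in (3) are linear in $x$, and the second defines a ball. The third says that, for every vector $w$, the convex function $v\mapsto\sum_ie^{v_i}\langle a_i,w\rangle^2$ is at most a constant depending on $w$. If it fails, linear algebra finds a violating $w$, and the gradient of that function gives a separating hyperplane.

For the second claim, put

$$\ell_i(x)=s_i(x)+\Delta(x)=z+\|q_i\|^2-2\langle q_i,x-p_j\rangle.$$

This is affine in $x$. On $C_\theta$ we have $\ell_i\ge s_j+\Delta=z$. We also have $\|q_i\|\le\sqrt{s_i}+\sqrt{s_j}\le2\sqrt{s_i}\le2\sqrt{\ell_i}$. Hence

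$$\ell_i-z/2\ \ge\ \ell_i/2\ \ge\ \max\{z/2,\ \|q_i\|^2/8\}>0. \tag{5}$$

Since $J+T\Delta=\sum_ie^{v_i}\ell_i$, we can rewrite (4) as

$$U_\theta=\frac z2\max\{T,S\}+\Big[\sum_ie^{v_i}\Big(\ell_i-\frac z2\Big)-\frac S2\Delta+\Pi\Big].$$

The first term is convex because $T$ is. Consider the second derivative of the bracket in a direction $(\dot x,\dot v)$. Completing the square in $\dot v_i$ and using (5), the $i$-th summand contributes

$$e^{v_i}\Big[\Big(\ell_i-\frac z2\Big)\dot v_i^2-4\dot v_i\langle q_i,\dot x\rangle\Big]\ \ge\ -\frac{4e^{v_i}\langle q_i,\dot x\rangle^2}{\ell_i-z/2}\ \ge\ -32e^{v_i}\langle a_i,\dot x\rangle^2.$$

The terms $-\frac S2\Delta$ and $\Pi$ contribute $S\|\dot x\|^2$ and $64S\,\dot x^\top A\dot x$. The total is therefore at least

$$\dot x^\top\big(SI+64SA-32M(v)\big)\dot x,$$

which is nonnegative by (3). □

**Lemma 2.** *On $C_\theta$ we have $U_\theta\ge J$. If also $\|v\|_\infty\le b$, then $U_\theta\le J+O(\Lambda e^{2b})$.*

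*Proof.* If $T\ge S/2$, all terms added to $J$ in (4) are nonnegative. If $T<S/2$, then $0\le\Delta\le z$ gives

$$\Big(\frac S2-T\Big)\Delta\le\frac z2(S-2T)\le\frac z2(S-T).$$

So the hinge term compensates for the negative one.

For the upper bound, $zS\le2\Lambda$ and $T/S\le e^{2b}$. Also $\Pi\le32S(\sqrt z+\sqrt{\Lambda/S})^2=O(\Lambda)$. □

**Lemma 3.** *If $\|v\|_\infty\le b$ and $J(x,v)\le\Lambda$, then some $\theta$ satisfies $(x,v)\in C_\theta$ and $U_\theta(x,v)\le J(x,v)+\eta$.*

*Proof.* Let $p_j$ be a report nearest to $x$, and choose $S$ with $S\le T\le2S$. Since $Ts_j\le J\le\Lambda$, we have $s_j\le\Lambda/S$. We may therefore choose $z$ with $0<\Delta\le\eta/(3S)$.

Draw $i_1,\dots,i_m$ independently, taking the value $i$ with probability $e^{v_i}/T$. Each matrix $a_ia_i^\top$ has Frobenius norm at most $1$, so

$$\mathbb E\,\|A-M(v)/T\|_F^2\le1/m.$$

Fix an outcome with $\|A-M(v)/T\|_F\le1/64$. Then

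$$M(v)\preceq TA+\frac T{64}I\preceq2SA+\frac S{32}I,$$

so (3) holds.

Finally, obtain $c_k$ by rounding $\langle a_{i_k},x-p_j\rangle$ toward zero onto its grid. This gives $\Pi\le32S\cdot\eta/(64S)=\eta/2$. The hinge term vanishes, and $(T-S/2)\Delta\le\frac{3S}2\cdot\frac\eta{3S}=\eta/2$. □

Counting the tuples $\theta$ gives the structural theorem.

**Theorem 3 (Convex decomposition).** *Let $b,\Lambda\ge1$, $0<\eta\le1$ and $m=4096$. For any $n$ points in any dimension, there is an explicit family of*

$$N=O\big(b\,n^{m+1}(\Lambda/\eta)^{m/2+1}\big)$$

*convex functions $U_\theta$ on convex sets $C_\theta$, with $U_\theta\ge J$ on $C_\theta$, such that*

$$\min_{\theta:\,(x,v)\in C_\theta}U_\theta(x,v)\le J(x,v)+\eta$$

*whenever $\|v\|_\infty\le b$ and $J(x,v)\le\Lambda$.*

*Remark 1.* We have not optimized $m$. The resulting algorithm establishes polynomial-time solvability and is not meant to be run as it stands.

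### 3.3 Main result

We first implement Step 3. Estimating the masses of the pieces only once would make the sampling time polynomial in $1/\epsilon$. We avoid this by drawing fresh unbiased estimates from the usual annealing product [8,16].

**Lemma 4.** *Let $(K_\theta,f_\theta)$, $\theta\in[N]$, be $B$-bounded pairs, and let $G=\sum_\theta\mathbf 1_{K_\theta}e^{-f_\theta}$. The density proportional to $G$ can be sampled within total variation distance $\delta$ in time $\mathrm{poly}(N,D,B,\log(1/\delta))$. With an extra factor $\mathrm{poly}(1/\epsilon)$ in the time, $\int G$ can be estimated within a factor $1\pm\epsilon$ with probability $1-\delta$.*

*Proof.* We treat the samples from Fact 2 as exact. Only polynomially many are used, so their total error can be made at most $\delta/2$.

*One piece.* Fix a pair $(K',f)$ with integral $Z'$. Let $\xi_0$ be the center of its inner ball and let $O$ be its outer ball. Compute $f_0\in[\min f-1,\min f]$. Form the following sequence of functions:

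- the indicators of $O\cap(\xi_0+\lambda(K'-\xi_0))$, as $\lambda$ decreases from $2e^{2B}$ to $1$;
- then $\mathbf 1_{K'}e^{-\beta(f-f_0)}$, as $\beta$ increases from $e^{-B}$ to $1$.

Each parameter changes by a factor of at most $1+1/D$ per step. The sequence has $L=O(DB)$ steps and is pointwise nonincreasing. It starts at $\mathbf 1_O$ and ends with a function of integral $e^{f_0}Z'$.

Each integral is at least $e^{-2}$ times the preceding one:

- For a step in $\lambda$, shrink the larger set toward $\xi_0$. This loses a factor of at most $(1+1/D)^D\le e$.
- For the first value of $\beta$, use $\beta(f-f_0)\le2$.
- For a step from $\beta$ to $\beta'$, shrink by $\beta/\beta'$ toward a minimizer of $f$. Convexity gives $\int e^{-\beta'(f-\min f)}\ge(\beta/\beta')^D\int e^{-\beta(f-\min f)}$. Replacing $\min f$ by $f_0$ loses at most another factor $e$.

Each ratio of consecutive integrals is the mean of a $[0,1]$-valued function under the earlier density. Estimate the ratios by independent empirical means, and let $Y$ be their product times $e^{-f_0}\mathrm{vol}(O)$. Then $\mathbb EY=Z'$, and always $Y\le e^{2L}Z'$. By Hoeffding's inequality, $O((L/\epsilon)^2\log(L/\delta'))$ samples per ratio give $Y\in(1\pm\epsilon)Z'$ with probability $1-\delta'$. Summing over the pieces proves the claim about $\int G$.

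*Choosing a piece.* Let $Z_\theta$ be the integral of piece $\theta$, and let $W=\sum_\theta Z_\theta$. Use the estimators above with relative error $1/2$ and $\delta'=\delta e^{-2L}/(20N)$. Run them once to obtain $W_0\in[W/2,2W]$, which fails with probability at most $N\delta'$.

Now repeat the following trial. Draw fresh estimates $Y_\theta$. If $\sum_\theta Y_\theta\le4W_0$, select $\theta$ with probability $Y_\theta/(4W_0)$. With the remaining probability, select nothing.

The condition $\sum_\theta Y_\theta\le4W_0$ fails with probability at most $N\delta'$, and $Y_\theta\le e^{2L}Z_\theta$. So a trial selects $\theta$ with probability between $(1-\delta/20)Z_\theta/(4W_0)$ and $Z_\theta/(4W_0)$. In particular, it selects something with probability at least $1/9$. We run $O(\log(1/\delta))$ trials and sample the first selected piece by Fact 2. □

**Theorem 4.** *Consider an instance of size $b$, and let $F=\mathbf 1_Ke^{-h-J}$ and $\mathcal I=\int F$. Suppose we are given $t\ge1$ with*

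$$\mathcal I\ge e^{-t}\int_Ke^{-h}.$$

*Then $F/\mathcal I$ can be sampled within total variation distance $\epsilon$ in time $\mathrm{poly}(n,d,b,t,\log(1/\epsilon))$. Also, $\mathcal I$ can be estimated within a factor $1\pm\epsilon$, with probability $9/10$, in time $\mathrm{poly}(n,d,b,t,1/\epsilon)$.*

*Proof.* Let $\delta=\epsilon/10$. Apply Theorem 3 with $\eta=1$ and $\Lambda=t+\ln(1/\delta)$. The uncovered region has small mass:

$$\int_{J>\Lambda}F\le e^{-\Lambda}\int_Ke^{-h}\le\delta\,\mathcal I. \tag{6}$$

Let $\upsilon_0$ be the volume of a ball of radius $e^{-2b}$ in $\mathbb R^D$. Shrinking $K$ by the factor $e^{-b}$ toward a minimizer of $h$ gives a set of volume at least $\upsilon_0$ on which $h\le\min h+1$. Since $J\ge0$, it follows that

$$\mathcal I\ge e^{-t-1}\upsilon_0\sup F.$$

Apply Fact 1 to each $K_\theta=K\cap C_\theta$ with $\upsilon=\delta e^{-t-1}\upsilon_0/N$, and discard the sets certified to be small. The integral of $F$ over their union is at most $\delta\mathcal I$.

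Each remaining set has a known inner ball. On $K$ we have $0\le J\le4ne^{3b}$. By Lemmas 1 and 2, $(K_\theta,h+U_\theta)$ is therefore a $B$-bounded pair with $B=\mathrm{poly}(n,d,b,t,\log(1/\epsilon))$.

Let $G$ be the sum of the remaining pieces, which we can evaluate at any point. Lemma 2 gives $G\le NF$ everywhere. Lemma 3 gives $F\le eG$ outside $\{J>\Lambda\}$ and the discarded sets. Together with (6), this shows that $\widetilde F=\min\{F,eG\}$ satisfies

$$(1-2\delta)\mathcal I\le\int\widetilde F\le\mathcal I.$$

With exact proposals, a point accepted in Step 4 has density proportional to $\widetilde F$. This is within total variation distance $2\delta$ of $F/\mathcal I$. The acceptance probability is

$$\alpha=\frac{\int\widetilde F}{e\int G}\ge\frac{1-2\delta}{eN}.$$

So $R=O(N\log(1/\epsilon))$ rounds produce an accepted point with probability $1-\delta$. Lemma 4 supplies each proposal with error $\delta/R$. This proves the sampling claim.

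For the integral, estimate $\alpha$ from $O(N/\epsilon^2)$ rounds and $\int G$ by Lemma 4, each to relative error $\delta$. Output the resulting estimate of $e\alpha\int G=\int\widetilde F$. □

*Proof of Theorem 1.* Put $h'=h-\frac d2\sum_iv_i$. This is convex, and replacing $h$ by $h'$ gives an instance of size $b+O(\log(2ndb))$. The posterior is proportional to $\mathbf 1_Ke^{-h'-J}$, and

$$Z=\pi^{-nd/2}\,\frac{\int_Ke^{-h'-J}}{\int_Ke^{-h}}.$$

Since $\int_Ke^{-h'}\le e^{ndb/2}\int_Ke^{-h}$, Theorem 4 applies with $t+ndb/2$ in place of $t$. The denominator is estimated using Fact 1 and Lemma 4. □

*Remark 2.* Theorems 3 and 4 extend to a sum of a constant number of terms of the form (1), each evaluated at its own linear image of $x$ under a map of norm at most $e^b$. One decomposes each term, intersects the cells and adds the functions. This allows a constant number of attribute groups, covariance shapes or missing-data patterns.

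### 3.4 Proofs of the corollaries

*Proof of Corollary 1.* Let $\omega_d$ be the volume of the unit ball. The function (2) is at least $(5e^{2b})^{-\nu}$ on that ball, and at most $(\|x\|/2)^{-2\nu}$ when $\|x\|\ge2e^b$. Since $2\nu\ge d+1$, its integral outside radius $R\ge2e^b$ is at most $4^\nu d\,\omega_d/R$. Thus restricting to $\|x\|\le R$, with $\ln R=O(\nu b+\ln(d/\epsilon))$, loses at most an $\epsilon/10$ fraction of the mass.

On this ball, $\beta_i$ and $\beta_i+s_i$ lie in $[e^{-b'},e^{b'}]$ for some $b'=O(\ln R)$. Use the identity

$$\Gamma(\nu_i)(\beta_i+s_i)^{-\nu_i}=\int_{\mathbb R}\exp\big(\nu_iv_i-(\beta_i+s_i)e^{v_i}\big)\,dv_i.$$

Under the normalized integrand, $(\beta_i+s_i)e^{v_i}$ is a gamma variable of shape $\nu_i$. For $0<\rho\le1$, it falls outside $[\rho,1/\rho]$ with probability at most $2\sqrt\rho+\nu\rho$. Hence restricting to $\|v\|_\infty\le b'+O(\ln(n\nu/\epsilon))$ loses at most an $\epsilon/10$ fraction for each $x$.

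Apply Theorem 4 to the resulting body, with $h=\sum_i(\beta_ie^{v_i}-\nu_iv_i)$ and accuracy $\epsilon/10$. The identity above shows that $t=2b'\nu+1$ is valid. □

*Proof of Corollary 2.* We use the known relation between such integrals and hyperbolic volume [4,21]. Let

$$Q_{ij}=\tfrac12\big(\|p_i-p_j\|^2+y_i^2+y_j^2\big).$$

This equals $y_iy_j$ times the hyperbolic cosine of the distance between vertices $i$ and $j$. In the hyperboloid model, the volume is $|\det Q|^{1/2}V$, where $V=\int(u^\top Qu)^{-n/2}\,du_1\cdots du_{n-1}$ is taken over the standard simplex.

Regard the $p_i$ as points of $\mathbb R^n$. Write each factor below as $\int_0^\infty e^{-\tau_i(y_i^2+s_i)}d\tau_i$, and integrate out $x$ and then $\sum_i\tau_i$. This gives

$$\int_{\mathbb R^n}\prod_{i=1}^n\big(y_i^2+\|x-p_i\|^2\big)^{-1}dx=\pi^{n/2}\,\Gamma(n/2)\,V.$$

Corollary 1 applies with $d=\nu=n$. □

*Proof of Corollary 3.* By [15, Lemma 1], the best variances for a given $x$ are $\sigma_i^2=\max\{\sigma_0^2,s_i/d\}$. Projecting $x$ onto the ball of radius $e^b$ does not increase any $s_i$. So there is an optimum with $J\le nd/2$ in the body $K$ defined by $\|x\|\le e^b$ and $\sigma_0\le\sigma_i\le4e^b$.

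The objective $E=J-\frac d2\sum_iv_i$ is $nd\,e^{O(b)}$-Lipschitz on $K$. Shrinking $K$ toward an optimum shows that $E\le\min E+\epsilon/2$ on at least an $e^{-q}$ fraction of $K$, where $q=O(D(b+\ln(nd/\epsilon)))$.

Let $\beta=2(q+3)/\epsilon$. The density proportional to $\mathbf 1_Ke^{-\beta E}$ has mass at most $e^{-3}$ on $\{E>\min E+\epsilon\}$. Shifting each $v_i$ by $\ln\beta$ puts this density in the form of Theorem 4, with $t=q+O(\beta ndb)$. Draw one sample with total variation error $1/10$. □

## 4 Hardness for a Two-Point Prior

*Proof of Theorem 2.* We reduce from Max-Cut on cubic graphs, which is NP-hard [23]. Take a cubic graph on $k$ vertices, with $k$ larger than an absolute constant, and let $\mu$ be its maximum cut size.

*The instance.* Orient the edges, and let $g_a\in\{0,\pm1\}^{3k/2}$ be the signed incidence vector of vertex $a$. With $e_a$ the standard basis vector of $\mathbb R^k$, put

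$$w_a=k^2(3k\,e_a,\ g_a).$$

These vectors all have squared norm $R^2=k^4(9k^2+3)$. Pad them with zeros to dimension $d=\lceil R^2/\ln2\rceil$. The reports are $k^4$ copies of each of $w_a$ and $-w_a$. Thus $n=2k^5$ and $d=O(k^6)$. The truth is uniform on the ball of radius $\lceil R+2\sqrt d\rceil$ about the origin.

*The posterior of the precisions.* For $\rho\in\{1,2\}^n$, let $T=\sum_i\rho_i$. Integrating out $x$, the contribution of $\rho$ to the evidence is

$$\omega(\rho)=C\,\kappa(\rho)\,T^{-d/2}\,e^{\Phi(\rho)}\prod_i\rho_i^{d/2}e^{-\rho_iR^2/2},\qquad \Phi(\rho)=\frac{\|\sum_i\rho_ip_i\|^2}{2T}.$$

Here $C$ is an explicit constant, and $\kappa(\rho)$ is the mass that $\mathcal N(\sum_i\rho_ip_i/T,\ I/T)$ gives to the ball. Markov's inequality shows that $\kappa(\rho)\in[3/4,1]$.

By the choice of $d$, changing one $\rho_i$ changes the product by a factor of at most $\sqrt2$. Also $n\le T\le2n$. Hence, for an explicit $c_0$ of polynomial magnitude,

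$$\ln\omega(\rho)=c_0+\Phi(\rho)\pm O(k^6). \tag{7}$$

*The maximum of $\Phi$.* The function $\Phi$ is a convex function of the averages of $\rho$ over the $2k$ groups of identical reports. Its maximum is therefore attained with $\rho$ constant on each group.

For such a $\rho$, let $\chi_a\in\{0,\pm1\}$ be its value on $w_a$ minus its value on $-w_a$. Let $s$ be the number of nonzero $\chi_a$. Then $T\ge k^4(2k+s)$, so

$$\Phi(\rho)\le\frac{k^8\big(9k^2s+\|\sum_a\chi_ag_a\|^2\big)}{2(2k+s)},$$

with equality when $s=k$.

We always have $\|\sum_a\chi_ag_a\|^2\le6k$. If $s\le k-1$, the right side is consequently at most $\frac32k^{10}$. If $s=k$, then $\|\sum_a\chi_ag_a\|^2$ is four times the size of the cut defined by $\chi$. Therefore

$$\max_\rho\Phi(\rho)=\tfrac32k^{10}+\tfrac23k^7\mu. \tag{8}$$

*Conclusion.* There are $2^n=e^{O(k^5)}$ vectors $\rho$. By (7), $\ln Z=c_0+\max\Phi\pm O(k^6)$. Also by (7), a posterior sample satisfies $\Phi(\rho)\ge\max\Phi-O(k^6)$ with probability at least $0.99$.

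By (8), consecutive values of $\mu$ change $\max\Phi$ by $\frac23k^7$, which exceeds these errors. So either algorithm in the theorem would determine $\mu$ with probability greater than $2/3$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. □
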